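# Dynamic Regret of Online Markov Decision Processes without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax dynamic regret of infinite-horizon online Markov decision processes (MDPs) with adversarial losses and no mixing assumption. Let $P_T$ be the path length of the compared policies. Under uniform mixing the rate is $\sqrt{T(1+P_T)}$, and Zhao, Li and Zhou (2022) asked whether this extends to communicating MDPs. We show that it does not, and we find all the rates that occur. For $1\le P_T\le T$, every finite MDP with at least two actions has, up to one logarithmic factor, one of three rates: $\sqrt{TP_T}$, $T^{3/4}P_T^{1/4}$ or $T$. A communicating MDP has the first rate if it is unichain and the second if it is multichain. A single parameter-free polynomial-time algorithm attains the optimal rate in every case. For aperiodic communicating multichain MDPs, we also show that bandit feedback changes the rate to $T^{5/6}P_T^{1/6}$, and that neither rate requires known transitions.

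## 1 Introduction

Markov decision processes describe sequential problems in which an action affects both the present loss and the situations met later. In the online version, the dynamics are fixed and the losses change arbitrarily (Even-Dar et al., 2009). At round $t\in[T]$ the learner sees a state $x_t\in X$, takes an action $a_t\in A$, pays $\ell_t(x_t,a_t)\in[0,1]$, and moves to $x_{t+1}\sim P(\cdot|x_t,a_t)$. There are no resets, and the losses are fixed in advance. Except in Section 5, the learner knows $P$ and observes all of $\ell_t$ after acting.

A fixed policy is a weak benchmark in a changing environment. Zhao, Li and Zhou (2022) therefore studied the *dynamic regret*

$$\text{D-Regret}_T(\pi^c_{1:T})=\mathbb E\Big[\sum_{t=1}^T\ell_t(x_t,a_t)\Big]-\mathbb E\Big[\sum_{t=1}^T\ell_t(x^c_t,a^c_t)\Big],\tag{1}$$

where $(x_t^c,a_t^c)$ is the trajectory of an arbitrary policy sequence $\pi^c_1,\dots,\pi^c_T$. The non-stationarity of this sequence is measured by its path length $P_T=\sum_{t=2}^T\|\pi^c_t-\pi^c_{t-1}\|_{1,\infty}$. They obtained a bound of order $\sqrt{T(1+P_T)}$ under *uniform mixing*, which requires every policy to contract any two state distributions by a factor $e^{-1/\tau}$ in each step. This assumption fails as soon as there are two states in which the learner can stay put. They left communicating MDPs as an open question.

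A two-state example shows that something new happens there. Suppose the actions are "stay" and "leave". A comparator that leaves the unwanted state with probability $\varepsilon$ moves to the other state in about $1/\varepsilon$ rounds, and reversing its preference costs only $O(\varepsilon)$ in path length. It can thus relocate $S\approx\varepsilon T$ times with $P_T\approx S^2/T$. Competing with $S$ relocations costs $\sqrt{TS}\approx T^{3/4}P_T^{1/4}$. So a path length of one already forces regret $T^{3/4}$.

We prove that this mechanism is present in every multichain communicating MDP. We also prove that no worse mechanism exists, however intricate the dynamics, unless the MDP contains an irreversible decision. Table 1 gives the resulting rates.

**Table 1.** Minimax dynamic regret in a fixed MDP. Rows marked † assume $P_T\ge1$. The last two rows concern aperiodic communicating multichain MDPs.

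| Setting | This paper (dynamic regret) | Previous work |
|---|---|---|
| Recoverable, unichain | $\tilde\Theta(\sqrt{T(1+P_T)})$ [Theorem 5] | Under uniform mixing (Zhao et al., 2022) |
| Recoverable, multichain | $\tilde\Theta(\sqrt T+T^{3/4}P_T^{1/4})$ [Theorems 2, 5] | Static $\tilde O(\sqrt T)$ (Chandrasekaran and Tewari, 2021) |
| Irreversible † | $\Theta(T)$ [Theorem 5] | |
| Unknown transitions † | $\tilde\Theta(T^{3/4}P_T^{1/4})$ [Theorem 6] | |
| Bandit feedback † | $\tilde\Theta(T^{5/6}P_T^{1/6})$ [Theorem 6] | Static $\tilde O(T^{2/3})$ (Dai et al., 2022) |

**Technical contributions.** Without mixing, a comparator need never be close to a stationary distribution, so learning over stationary occupancy measures fails. Three ingredients replace it.

- We show that the state-action distributions of any slowly varying policy sequence are a combination of cosines restricted to time intervals, with small total weight. The bound does not depend on the transition probabilities.
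- We reduce the MDP to linear optimization over the weights of these cosines. The MDP enters the bound only through its size and one parameter, the *recovery time*, and the dependence on that parameter is optimal.
- We show that in unichain MDPs, including periodic ones, a small change of policy cannot be amplified as in the example above.

**Notations.** We write $n=|X|$ and $\|\pi-\pi'\|_{1,\infty}=\max_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1$. For $q\in\mathbb R^{X\times A}$, the state marginal is $\bar q(x)=\sum_aq(x,a)$, and $e_{x,a}$ is a basis vector. Intervals consist of integers. The smallest positive transition probability is $p_{\min}$, and $D_\psi$ is the Bregman divergence of $\psi$. A tilde hides logarithmic factors.

**Organization.** Section 2 discusses related work. Section 3 gives the algorithm and its minimax guarantee. Section 4 classifies all finite MDPs, Section 5 treats limited information, and Section 6 concludes. All proofs are in the appendices.

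## 2 Related Work

### 2.1 Online Adversarial MDPs

**Mixing MDPs.** Even-Dar et al. (2009) proved $\sqrt T$ static regret under uniform mixing. Mirror descent over occupancy measures, known as O-REPS, was developed by Zimin and Neu (2013) and Dick et al. (2014).

**Communicating MDPs.** Chandrasekaran and Tewari (2021) obtained $\sqrt T$ static regret against deterministic policies. For stochastic transitions their algorithm takes exponential time, and it needs a state in which the learner can wait. Our way of catching up with a target extends their policy-switching routine. Under bandit feedback the static rate is $T^{2/3}$ (Dekel and Hazan, 2013; Dekel et al., 2014; Dai et al., 2022).

**Discussion.** Earlier bounds in terms of the policy path length rely on episodic resets (Fei et al., 2020; Zhao et al., 2022) or on uniform mixing (Zhao et al., 2022). We know of no earlier such bound that uses neither, and of no earlier evidence that the exponents change.

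### 2.2 Non-stationary Online Learning

Zinkevich (2003) introduced path-length bounds, and Zhang et al. (2018) established the rate $\sqrt{T(1+P_T)}$. Switching costs leave this rate unchanged (Zhao et al., 2023), so they do not explain the exponent $3/4$.

We borrow several ideas. Expanding a comparator in a dictionary of time-dependent features is due to Zhang, Cutkosky and Paschalidis (2023). Hazan et al. (2018) used discretized phases to learn linear dynamical systems improperly. Step sizes that depend on an interval's length appear in Daniely et al. (2015). Weighted entropy with a correction term comes from Chen et al. (2021) and is also used by Zhao et al. (2022). The positive definiteness of return probabilities is a theorem of Kendall (1959).

## 3 Recoverable MDPs

This section sets up the problem, reduces it to online linear optimization, and gives the minimax and adaptive guarantees.

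### 3.1 Problem Setup

An MDP is a tuple $M=(X,A,P,\mu_1)$, where $\mu_1$ is the initial distribution and $|A|\ge2$. We delete states that can never be reached. The minimax dynamic regret with budget $\gamma$ is

$$R_T(M,\gamma)=\inf_{\text{algorithms}}\ \sup_{\ell_{1:T}}\ \sup_{\pi^c_{1:T}:\,P_T\le\gamma}\text{D-Regret}_T(\pi^c_{1:T}).$$

**Tracks.** Draw an edge $x\to y$ if $P(y|x,a)>0$ for some $a$. A *closed class* is a strongly connected component with no outgoing edge. A closed class $C$ of period $d$ splits into cyclic classes $C^0,\dots,C^{d-1}$. A *track* is a pair $\omega=(C,j)$ with $0\le j<d$, and the process is on $\omega$ at time $t$ if $x_t\in C^{(t+j)\bmod d}$. No policy can leave a track.

**Definition 1.** $M$ is *recoverable* if, for each track, all policy sequences have the same probability of ever joining it. Otherwise $M$ is *irreversible*.

A communicating MDP is one whose graph is strongly connected. It is recoverable, because the initial state determines the track.

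**Flows.** A *flow* on an interval is a sequence of distributions $q_t$ on $X\times A$ with $\bar q_{t+1}(y)=\sum_{x,a}q_t(x,a)P(y|x,a)$. The marginals of any controlled trajectory form a flow. Conversely, a flow is realized by its induced policies $\pi_t(a|x)\propto q_t(x,a)$.

A flow is *reachable* if it is a restriction of a flow that starts from $\mu_1$ at time 1. Let $\mathcal R_t$ be the set of state marginals of reachable flows at time $t$. We write $q^c$ for the comparator's flow, so its loss is $\sum_t\langle q_t^c,\ell_t\rangle$.

**Definition 2.** The *recovery time* $D$ is the least integer $L\ge1$ with the following property. For every $s$, every $\mu\in\mathcal R_s$ and every reachable flow $q$ on $[s,s+L]$, some flow $p$ on that interval satisfies

$$\bar p_s=\mu,\qquad\max_t\|p_t-q_t\|_1\le\|\mu-\bar q_s\|_1,\qquad\|p_{s+L}-q_{s+L}\|_1\le\tfrac12\|\mu-\bar q_s\|_1.\tag{2}$$

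Copying the policies of $q$ never increases the distance, so the property holds for all $L\ge D$. Mixing requires every policy to erase a discrepancy, whereas recovery only requires that the learner be able to erase it.

**Lemma 1.**

- (a) Every recoverable MDP has $D<\infty$.
- (b) Under uniform mixing with $\tau\geq1$, we have $D\le\lceil\tau\rceil$.
- (c) Suppose that for all $x,y$, some control leads from $x$ to $y$ in exactly $m$ steps with probability at least $\beta$. Then (2) can be met with $L=m\lceil1/\beta\rceil$ for all $\mu$ and $q$, reachable or not.

### 3.2 Reduction to Online Linear Optimization

Fix a block length $L$ and a starting time $t_1$. Put $t_k=t_1+(k-1)L$ and $B_k=[t_k,t_{k+1}]\cap[T]$. The rounds played in block $k$ are $B_k^\circ=B_k\setminus\{t_{k+1}\}$.

At time $t_k$ the learner uses the past losses to choose a *target*, which is a reachable flow $q^k$ on $B_k$. Its policies depend only on the losses, so it can compute the law $\mu_{t_k}$ of its own state. It solves the linear program (2) with $\mu=\mu_{t_k}$ and $q=q^k$, and plays the policies induced by $p$. If $t_{k+1}>T$, it plays those induced by $q^k$.

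**Theorem 1.** If these programs are feasible in blocks $1,\dots,K$, the learner's expected loss in those blocks is at most

$$\sum_{k\le K}\sum_{t\in B_k^\circ}\langle q^k_t,\ell_t\rangle+L\sum_{k<K}\big\|q^{k+1}_{t_{k+1}}-q^k_{t_{k+1}}\big\|_1+2L.$$

Motion inside a target is free. The learner pays only where consecutive targets disagree, which lets it follow comparators that oscillate forever.

### 3.3 Minimax Dynamic Regret

**Dictionary.** An *atom* is a sequence of the form

$$\phi_t=\pm\mathbf 1\{t\in I\}\cos\Big(\frac{2\pi i(t-s)}{4T}\Big)e_{x,a},\qquad I=[s,e]\subseteq[T],\quad i\in\{0,\dots,4T-1\}.$$

Enumerate the atoms as $\phi_1,\dots,\phi_J$, with intervals $I_1,\dots,I_J$, so that $J\le8n|A|T^3$. Write $\Phi_tw=\sum_jw_j\phi_{j,t}$, $\Phi w=(\Phi_tw)_{t\le T}$ and $\iota=\log(JT)$. Define the norm

$$\|q\|_{(L)}=\min\Big\{\sum_ju_j\sqrt{|I_j|+L}\ :\ u\ge0,\ \Phi u=q\Big\}.\tag{3}$$

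**Update.** Let $\mathcal K_k$ be the set of $w\ge0$ for which $(\Phi_tw)_{t\in B_k}$ is a reachable flow. Let $\chi_{k,j}=\mathbf 1\{I_j\cap B_k\neq\emptyset\}$. The step sizes, losses and correction terms are

$$\eta_j=\frac1{9\sqrt{L(|I_j|+L)}},\qquad g_{k,j}=\sum_{t\in B_k^\circ}\langle\phi_{j,t},\ell_t\rangle,\qquad b_{k,j}=9\eta_jL^2\chi_{k,j}.$$

With $\psi(w)=\sum_j\eta_j^{-1}(w_j\log w_j-w_j)$, $w_0=\mathbf 1/J$ and $g_0=b_0=0$, set

$$w_k=\operatorname*{argmin}_{w\in\mathcal K_k}\ \langle w,g_{k-1}+b_{k-1}\rangle+D_\psi(w,w_{k-1}).\tag{4}$$

> **Algorithm 1: Fourier O-REPS (FO-REPS)**
>
> 1. Set $L=1$ and $t_1=1$.
> 2. Start a phase by resetting $w_0$, $g_0$ and $b_0$.
> 3. For $k=1,2,\dots$, while $t_k\le T$:
>    - Compute $w_k$ by (4) and take the target $q^k=(\Phi_tw_k)_{t\in B_k}$.
>    - If $t_{k+1}\le T$ and (2) is infeasible, set $t_1\leftarrow t_k$, double $L$, and go to Step 2.
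>    - Otherwise play the block as in Section 3.2 and compute $g_k$.

Each block needs one linear program and one entropy minimization over a polyhedron, both of size polynomial in $n$, $|A|$ and $T$. As is customary for O-REPS, we treat these programs as solved exactly.

The first lemma bounds the terms in Theorem 1 by the norm (3). We state it in a form that also serves Section 5.

**Lemma 2.** Run (4) with any closed convex sets $\mathcal K_k\subseteq\mathbb R^J_+$ containing $\{w\ge0:\Phi w=q^c\}$, and any vectors with $|g_{k,j}|\le L\chi_{k,j}$. If $u$ attains $\|q^c\|_{(L)}$, then

$$\sum_{k\le K}\langle w_k-u,g_k\rangle+L\sum_{k<K}\|\Phi_{t_{k+1}}(w_{k+1}-w_k)\|_1\le10\,\iota\sqrt L\,\|q^c\|_{(L)}.$$

The second lemma is the main structural fact. It holds in every MDP.

**Lemma 3.** Every policy sequence satisfies $\|q^c\|_{(L)}\le8n\sqrt{S(T+SL)}$, where $S=1+4\sqrt{TP_T}$.

**Theorem 2.** In every recoverable MDP and for every $\pi^c_{1:T}$, FO-REPS ensures

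$$\text{D-Regret}_T(\pi^c_{1:T})\le O\Big(n\sqrt D\,\big(\sqrt T+T^{3/4}P_T^{1/4}\big)\log(n|A|T)\Big).$$

**Remark 1.** The hidden constant is absolute, and the algorithm is given neither $P_T$ nor $D$. Some polynomial dependence on $n$ is necessary. A directed $n$-cycle has $D=1$ and static regret $\Omega(\sqrt{nT})$ (Chandrasekaran and Tewari, 2021).

The joint dependence on $D$, $T$ and $P_T$ is optimal.

**Theorem 3.** There is an absolute constant $c_0$ with the following property. For every integer $D\ge12$, some communicating MDP $M$ with three states, two actions and recovery time at most $D$ satisfies

$$R_T(M,\gamma)\ge\Omega\Big(\min\big\{T,\ \sqrt D\,(\sqrt T+T^{3/4}\gamma^{1/4})\big\}\Big)$$

for all $T\ge c_0D$ and $\gamma\ge0$.

### 3.4 More Adaptive Results

FO-REPS adapts to any comparator whose flow has a small norm, including history-dependent ones. A *controller with $m$ memory states* is a time-invariant randomized rule that picks actions from the state and the memory, and updates the memory after each transition.

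**Theorem 4.** Against any comparator with flow $q^c$, the regret of FO-REPS is at most $76\,\iota\sqrt D\,\|q^c\|_{(D)}$. In particular:

- (a) If the comparator follows a fixed controller with $m$ memory states on each of $S$ intervals partitioning $[T]$, the regret is $O(\iota\,nm\sqrt{DST})$.
- (b) Under uniform mixing with $\tau\ge1$, the regret is $O(\iota\,\tau\sqrt{T(1+P_T)})$.

**Remark 2.** For $P_T\ge1$, part (b) recovers the infinite-horizon bound of Zhao et al. (2022) up to logarithmic factors.

## 4 General Finite MDPs

We now pass from the worst MDP to each individual MDP. Constants in this section and the next may depend on $M$.

### 4.1 Problem Setup

**Definition 3.** A recoverable MDP is *unichain* if every deterministic stationary policy has exactly one recurrent class inside each closed class. Otherwise it is *multichain*.

For communicating MDPs these are the usual notions. Uniformly mixing MDPs are unichain, but a unichain MDP may also have periodic policies, which never mix.

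### 4.2 Minimax Dynamic Regret

In a unichain MDP, the comparator's flow changes no faster than its policy once periodic motion is removed.

**Lemma 4.** Let $M$ be recoverable and unichain, and let $N=n!$. Every policy sequence satisfies $\sum_{t\le T-N}\|q^c_{t+N}-q^c_t\|_1=O(1+P_T)$.

**Theorem 5.** Let $M$ be any finite MDP with $|A|\geq 2$. For all sufficiently large $T$, uniformly over $\gamma\in[0,T]$,

$$R_T(M,\gamma)=\begin{cases}\tilde\Theta\big(\sqrt{T(1+\gamma)}\big)&\text{if $M$ is recoverable and unichain},\\[2pt]\tilde\Theta\big(\sqrt T+T^{3/4}\gamma^{1/4}\big)&\text{if $M$ is recoverable and multichain},\\[2pt]\Theta(T)&\text{if $M$ is irreversible and }\gamma\ge1.\end{cases}$$

The upper and lower bounds differ by a factor $O(\log T)$. FO-REPS attains all the upper bounds without knowing $\gamma$.

**Remark 3.** Deciding which rate applies is NP-hard. Testing whether some policy has two recurrent classes is NP-hard (Tsitsiklis, 2007). Adding an action that jumps to a uniformly random state makes any MDP communicating without changing the answer. FO-REPS attains the correct rate without performing this test.

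## 5 Bandit Feedback and Unknown Transitions

Under bandit feedback the learner observes only $\ell_t(x_t,a_t)$. With unknown transitions it is given $X$, $A$ and $T$, but not $P$. An MDP is aperiodic if its graph has period one; its individual policies may still be periodic.

**Theorem 6.** Let $M$ be aperiodic, communicating and multichain, and let $1\le\gamma\le T$.

- (a) With full information and unknown transitions, the minimax dynamic regret is $\tilde\Theta(T^{3/4}\gamma^{1/4})$. The algorithm does not need $\gamma$.
- (b) With bandit feedback and $\gamma$ given, it is $\tilde\Theta(T^{5/6}\gamma^{1/6})$, whether or not the transitions are known.

Both upper bounds are attained in polynomial time.

## 6 Conclusion

The chain structure of an MDP determines its dynamic regret. The rate $\sqrt{T(1+P_T)}$ extends from uniformly mixing MDPs to all recoverable unichain MDPs, and every recoverable multichain MDP has the rate $\sqrt T+T^{3/4}P_T^{1/4}$.

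Several questions remain. The optimal dependence on $n$ in Theorem 2 lies between $\sqrt n$ and $n$. The constants in Theorems 5 and 6 may be exponential in $n$ or larger. We do not classify irreversible MDPs for $\gamma<1$, and the bandit algorithm needs $\gamma$.

## Appendix A. Analysis of Online Mirror Descent

**Proof of Lemma 2.** Atoms of length one give $\|q^c\|_{(L)}\le T\sqrt{1+L}$, so $u_j\le T$ for all $j$. The function $r/\sqrt{r+L}$ increases in $r$, so

$$T=\sum_t\|q_t^c\|_1\le\sum_ju_j|I_j|\le\frac{T}{\sqrt{T+L}}\,\|q^c\|_{(L)}.$$

Hence

$$\|q^c\|_{(L)}\ge\sqrt{T+L}.\tag{5}$$

Atoms come in opposite pairs, so $u+\mathbf 1\in\mathcal K_k$. The iterates therefore have positive coordinates. For the analysis, define $w_{K+1}$ using $\mathcal K_{K+1}=\mathbb R^J_+$. First-order optimality in (4) gives

$$\langle w_{k+1}-u,g_k+b_k\rangle\le D_\psi(u,w_k)-D_\psi(u,w_{k+1})-D_\psi(w_{k+1},w_k).$$

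Since $\eta_j\le1/(9L)$, we have $b_{k,j}\le L\chi_{k,j}$. Put $\Delta_k=\sum_j\chi_{k,j}|w_{k+1,j}-w_{k,j}|$. Then

$$\langle w_k-u,g_k\rangle+L\Delta_k\le D_\psi(u,w_k)-D_\psi(u,w_{k+1})+\langle u-w_k,b_k\rangle+3L\Delta_k-D_\psi(w_{k+1},w_k).$$

For $y,y'>0$ and $|z|\le1$, maximizing over $y'$ shows that

$$z(y'-y)-\big(y'\log(y'/y)-y'+y\big)\le y(e^z-1-z)\le yz^2.$$

Apply this in each coordinate with $z=\pm3L\eta_j\chi_{k,j}$. It gives $3L\Delta_k-D_\psi(w_{k+1},w_k)\le\langle w_k,b_k\rangle$.

For $k<K$ we have $t_{k+1}\in B_k$, so $\|\Phi_{t_{k+1}}(w_{k+1}-w_k)\|_1\le\Delta_k$. Summing over $k$ and using $D_\psi(u,w_1)\le D_\psi(u,w_0)$, the left side of the lemma is at most $D_\psi(u,w_0)+\sum_k\langle u,b_k\rangle$.

An interval $I_j$ meets at most $|I_j|/L+2$ blocks, so $\sum_k\langle u,b_k\rangle\le2\sqrt L\|q^c\|_{(L)}$. Finally,

$$D_\psi(u,w_0)\le\sum_j\frac{(\iota-1)u_j+1/J}{\eta_j}\le9(\iota-1)\sqrt L\|q^c\|_{(L)}+9\sqrt{L(T+L)}.$$

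The claim follows from (5) and $\iota\ge2$. ∎

## Appendix B. Proofs for Section 3 (Recoverable MDPs)

### B.1 Structure of Recoverable MDPs

Let $h_t^\omega(x)$ be the probability that the uniform policy, started from $x$ at time $t$, joins track $\omega$. Then $\sum_\omega h^\omega_t(x)=1$. Call $(x,t)$ reachable if the uniform policy started from $\mu_1$ visits $x$ at time $t$ with positive probability.

**Lemma 5.** If $M$ is irreversible, two policy sequences of path length at most one join some track with different probabilities. If $M$ is recoverable, then under any control:

- (i) $h_t^\omega(x_t)$ is a martingale from any reachable starting pair;
- (ii) the probability of being outside the closed classes after $rn$ steps is at most $(1-p_{\min}^n)^r$.

**Proof.** Consider the following two conditions.

- (A) Some nonempty set $Y$ outside the closed classes has, at each $x\in Y$, an action with $P(Y|x,a)=1$.
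- (B) For some reachable $(x,t)$, action $a$ and track $\omega$, we have $\sum_yP(y|x,a)h^\omega_{t+1}(y)\ne h^\omega_t(x)$.

Under (A), take the stationary policy that stays in $Y$ and is uniform elsewhere. It enters $Y$ with positive probability, so it joins a track with probability less than one. The uniform policy joins a track almost surely.

Under (B), modify the uniform policy at $(x,t)$ only, by mixing in $a$ with weight $1/4$. This sequence has path length at most one, and it changes the probability of joining $\omega$. So either condition makes $M$ irreversible and supplies the required pair.

Suppose neither condition holds. Then (i) is immediate. Since (A) fails, every nonempty set outside the closed classes has a state from which every action can leave the set. Removing such states one at a time orders them so that every action leads, with probability at least $p_{\min}$, to an earlier state or to a closed class. This proves (ii).

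Inside the closed classes, $h_t^\omega(x_t)$ is the indicator of being on $\omega$. By (i) and (ii), every control joins $\omega$ with probability $\langle\mu_1,h_1^\omega\rangle$. Thus $M$ is recoverable. ∎

### B.2 Proof of Lemma 1

For (b), copy the policies of $q$.

For the other parts, write $\mu-\bar q_s=\delta(\mu'-\nu')$, where $\delta=\frac12\|\mu-\bar q_s\|_1$ and $\mu',\nu'$ are distributions with disjoint supports. Simulate a trajectory $(y_t)$ from $\nu'$ under the policies of $q$, and let $q'$ be its flow.

It suffices to couple it with a controlled trajectory $(x_t)$ from $\mu'$ so that they merge by time $s+L$ with probability at least $1/2$. Indeed, let $p'$ be the flow of $(x_t)$. Since $q-\delta q'\ge0$, the sequence $p=q+\delta(p'-q')$ is a flow, and it satisfies (2).

*Part (c).* Sample the next $m$ steps of $(y_t)$, and steer $(x_t)$ toward the sampled endpoint. If the two meet there, give them the same actions and transitions from then on. Otherwise repeat. All $\lceil1/\beta\rceil$ attempts fail with probability at most $1/e$.

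*Part (a).* By Lemma 5(i), $\langle\mu,h_s^\omega\rangle=\langle\bar q_s,h_s^\omega\rangle$. Hence $\langle\mu',h_s^\omega\rangle$ and $\langle\nu',h_s^\omega\rangle$ have a common value $\alpha_\omega$, and these values sum to one.

Run $(x_t)$ uniformly for $m_0$ steps, where $m_0$ is chosen by Lemma 5(ii) so that each trajectory is then on a track with probability at least $7/8$. By the martingale property, each is on $\omega$ with probability at most $\alpha_\omega$. The first $m_0$ steps can therefore be coupled so that both trajectories are on the same track with probability at least $3/4$.

By the theory of irreducible chains, there are $m$ and $\beta>0$ such that the uniform policy leads from any state on a track to any state on that track $m$ steps later with probability at least $\beta$. Now $2\lceil1/\beta\rceil$ attempts as in part (c) all fail with probability less than $1/4$. ∎

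### B.3 Proof of Theorem 1

Let $d_k=\|\mu_{t_k}-\bar q^k_{t_k}\|_1$ and $\Delta_k=\|q^{k+1}_{t_{k+1}}-q^k_{t_{k+1}}\|_1$. By (2), $d_{k+1}\le d_k/2+\Delta_k$. Since $d_1\le2$, we get $\sum_kd_k\le4+2\sum_{k<K}\Delta_k$.

Throughout block $k$, the learner's state-action law is within $d_k$ of the target. Losses lie in $[0,1]$, so the excess loss in the block is at most $Ld_k/2$. Summing over $k$ proves the theorem. ∎

### B.4 Fourier Representation of Flows

A *pulse* on $I=[s,e]$ is a sequence $\mathbf 1\{t\in I\}\,v(t-s)\,e_{x,a}$, where $v:\mathbb Z\to\mathbb R$ is positive definite and $v(0)=1$.

**Lemma 6.** A pulse on $I$ has norm $\|\cdot\|_{(L)}$ at most $3\sqrt{|I|+L}$.

**Proof.** For $m\in\{T,2T\}$, let $v_m(t)=v(t)(1-|t|/m)_+$. This is a product of positive definite sequences, and it is supported in $(-2T,2T)$. Its Fourier transform is therefore nonnegative. Inversion on $\mathbb Z_{4T}$ gives

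$$v_m(t)=\sum_{i=0}^{4T-1}c_{m,i}\cos\Big(\frac{2\pi it}{4T}\Big)\quad\text{for }|t|<2T,$$

with $c_{m,i}\ge0$ and $\sum_ic_{m,i}=v_m(0)=1$. Finally, $v=2v_{2T}-v_T$ on $[0,T]$. ∎

**Lemma 7.** Let $(z_t)_{t\in I}$ be a time-homogeneous Markov chain on a finite set $Z$, and let each $\rho_z$ be a distribution on $X\times A$. The sequence $\mathbf 1\{t\in I\}\sum_z\Pr(z_t=z)\rho_z$ has norm at most $3|Z|\sqrt{|I|+L}$.

**Proof.** Fix $z$, and let $v(t)$ be the probability of going from $z$ to $z$ in $|t|$ steps. We recall why $v$ is positive definite (Kendall, 1959). Let $F$ be the generating function of the first return time. For $|\zeta|<1$ we have $|F(\zeta)|<1$, so

$$\sum_{t\ge0}v(t)\zeta^t=\frac1{1-F(\zeta)}$$

has real part above $1/2$. Thus, for each $\lambda\in(0,1)$, the sequence $v(t)\lambda^{|t|}$ has a positive Fourier transform. Let $\lambda\uparrow1$.

Let $f_r$ be the probability that the first visit to $z$ within $I=[s,e]$ occurs at time $r$. Then $\Pr(z_t=z)=\sum_{r=s}^tf_r\,v(t-r)$ and $\sum_rf_r\le1$. So the contribution of $z$ is a combination of pulses on the intervals $[r,e]$, with total weight at most one. Apply Lemma 6 and sum over $z$. ∎

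**Lemma 8.** Let $q$ be a flow on $[T]$, let $N\ge1$, and put $G=N+\sum_{t\le T-N}\|q_{t+N}-q_t\|_1$. Then $\|q\|_{(L)}\le3\sqrt{G(NT+GL)}$.

**Proof.** Write $q_t(x,a)=\int_0^1\mathbf 1\{q_t(x,a)>\lambda\}\,d\lambda$. Split each level set into maximal progressions $\{s,s+N,\dots,e\}$. Each progression is a pulse with $v(t)=\mathbf 1\{N\text{ divides }t\}$.

The progressions that start at $s$ have total weight $\sum_{x,a}(q_s-q_{s-N})_+(x,a)$, where $q_t=0$ for $t\le0$. All the weights therefore sum to at most $G$. The weighted sum of the progressions' cardinalities is $T$, so the weighted sum of their interval lengths is at most $NT$. Lemma 6 and Cauchy–Schwarz finish the proof. ∎

### B.5 Proof of Lemma 3

If $P_T=0$, use Lemma 7. Otherwise let $W=\lceil\sqrt{T/P_T}\rceil$. Partition $[T]$ greedily into maximal intervals of length at most $W$ and internal path length at most $1/W$.

Each interval except the last either has length $W$, or has path length above $1/W$ once the next step is included. Since $P_T\le2T$, the number of intervals is at most $1+T/W+WP_T\le S$.

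Fix one interval $I=[s,e]$, and freeze its first policy by setting $Q((x,a),(y,b))=P(y|x,a)\pi^c_s(b|y)$. Put $\xi_s=q^c_s$ and $\xi_r=q_r^c-q^c_{r-1}Q$ for $s<r\le e$. Then

$$q^c_t=\sum_{r=s}^t\xi_rQ^{t-r}\qquad\text{for }t\in I.$$

For $r>s$ we have $\xi_r(x,a)=\bar q_r^c(x)(\pi_r^c-\pi_s^c)(a|x)$, so $\|\xi_r\|_1\le1/W$. Hence $\sum_r\|\xi_r\|_1\le2$.

Each sequence $\mathbf 1\{r\le t\le e\}\,e_{x,a}Q^{t-r}$ consists of an atom at time $r$, followed by a flow of the stationary policy $\pi^c_s$. By Lemma 7, its norm is at most $(1+3n)\sqrt{|I|+L}$. So the restriction of $q^c$ to $I$ has norm at most $8n\sqrt{|I|+L}$. Sum over the intervals and apply Cauchy–Schwarz. ∎

### B.6 Proofs of Theorems 2 and 4

By Theorem 1, Lemma 2 and (5), the regret in a phase with block length $L$ is at most

$$10\,\iota\sqrt L\|q^c\|_{(L)}+2L\le11\,\iota\sqrt L\|q^c\|_{(L)}.$$

No doubling occurs once $L\ge D$. Every phase therefore has $L\le2D$ and $\|q^c\|_{(L)}\le\sqrt2\|q^c\|_{(D)}$. Summing over the powers of two gives the bound $76\,\iota\sqrt D\|q^c\|_{(D)}$.

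For Theorem 2, Lemma 3 gives regret $O(\iota n\sqrt{DST})$ when $SD\le T$. When $SD>T$, the same bound holds because the regret is at most $T$. Theorem 4(a) follows in the same way from Lemma 7 with $Z=X\times[m]$.

For Theorem 4(b), uniform mixing gives

$$\|\bar q^c_{t+2}-\bar q^c_{t+1}\|_1\le e^{-1/\tau}\|\bar q^c_{t+1}-\bar q^c_t\|_1+\|\pi^c_{t+1}-\pi^c_t\|_{1,\infty}.$$

Hence $\sum_t\|q^c_{t+1}-q^c_t\|_1\le(\tau+2)(2+P_T)$. Apply Lemma 8 with $N=1$ and Lemma 1(b), using the trivial bound $T$ when $GD>T$. ∎

### B.7 Proof of Theorem 3

The lower bounds use random losses and the following fact. If $r$ is odd and $\varsigma$ is the majority of independent uniform signs $\sigma_1,\dots,\sigma_r$, then symmetry and Khintchine's inequality give

$$\mathbb E[\sigma_i\mid\varsigma]=\kappa_r\varsigma,\qquad\kappa_r=\frac{\mathbb E|\sigma_1+\dots+\sigma_r|}{r}\ge\frac1{2\sqrt r}.\tag{6}$$

**The MDP.** Let $H=\lfloor D/6\rfloor\ge2$. The states are $+$, $-$ and $0$, and the process starts at $+$. At $\pm$ the learner either stays or leaves to $0$. From $0$ it moves to each of $\pm$ with probability $1/(2H)$, whatever the action.

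By leaving every state other than $y$, it is at a chosen $y\in\{+,-\}$ after $H+1$ steps with probability at least $(1-1/e)/2$. By always leaving, it is at $0$ with probability at least $1-1/H$. Lemma 1(c) with $\beta=1/4$ bounds the recovery time by $4(H+1)\le D$.

**The losses.** Let $r$ be the least odd integer with

$$r\ge\max\big\{4900,\ \min\{\sqrt{40T/\gamma},\,T/3\}/H\big\},$$

and put $W=rH$. For $c_0$ large, $[T]$ contains $S=\lfloor T/(2W)\rfloor\ge1$ segments of length $2W$. Split the second half of each segment into $r$ runs of length $H$. On each run let $\sigma_t$ equal one fresh uniform sign, and let $\sigma_t=0$ outside the runs. Set

$$\ell_t(0,\cdot)=1,\qquad\ell_t(-,\cdot)=\tfrac14,\qquad\ell_t(+,\cdot)=\tfrac14(1-\sigma_t).$$

**The learner.** Given the losses, let $y_t=\Pr(x_t=+)$ and $z_t=\Pr(x_t=0)$. The learner's loss is

$$\tfrac T4+\tfrac34\sum_tz_t-\tfrac14\sum_t\sigma_ty_t.$$

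The mass entering $+$ at step $t$ is $z_t/(2H)$. The total mass leaving $+$ exceeds the total entering by at most one. Thus $\sum_t|y_{t+1}-y_t|\le1+\sum_tz_t/H$.

At the first round of a run, $y_t$ is independent of that run's sign. Therefore $\mathbb E\sum_t\sigma_ty_t\le H+\mathbb E\sum_tz_t$, and the learner's expected loss is at least $(T-H)/4$.

**The comparator.** In a segment whose majority sign is $\varsigma$, the comparator stays at $\varsigma$ and leaves $-\varsigma$ with probability $\varepsilon=40/W$. Its path length is at most $2\varepsilon(S-1)\le40T/W^2$. Either $W\ge\sqrt{40T/\gamma}$ or $S=1$, so the path length is at most $\gamma$.

In each segment it reaches $\varsigma$ in expected time at most $2(1/\varepsilon+H)\le W/10$, of which at most $2H$ is spent at $0$. So it is at $\varsigma$ throughout the second half with probability at least $0.9$. Its flow depends on the losses only through the majority signs. By (6), $\mathbb E[\sigma_t\bar q_t^c(+)]\ge0.4\kappa_r$ in the second halves.

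The expected regret is therefore at least

$$S\Big(\frac{H\sqrt r}{20}-\frac{3H}2\Big)-\frac H4\ge\frac{SH\sqrt r}{40}\ge\frac T{160\sqrt r}.$$

Substituting the value of $r$ proves the theorem. ∎

## Appendix C. Proofs for Section 4 (General Finite MDPs)

### C.1 Proof of Lemma 4

Matrices act on row vectors and carry the operator norm induced by $\|\cdot\|_1$. We use the following theorem of Dmitriev and Dynkin (1946); see also Kellogg and Stephens (1978). Every eigenvalue $z$ of a stochastic matrix of order at most $n'$, where $n'\ge3$, satisfies

$$|\operatorname{Im}z|\le\cot(\pi/n')\,(1-\operatorname{Re}z).$$

Since $1-|z|^2=2(1-\operatorname{Re}z)-|1-z|^2$, every such eigenvalue sufficiently close to $1$ satisfies

$$|1-z|=O(1-|z|).\tag{7}$$

**Reduction to one class.** We have $\|q^c_{t+N}-q^c_t\|_1\le\|\bar q^c_{t+N}-\bar q^c_t\|_1+\|\pi^c_{t+N}-\pi^c_t\|_{1,\infty}$, and the last terms sum to at most $NP_T$. By Lemma 5(ii), the mass outside the closed classes sums over time to $O(1)$.

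Fix a closed class $C$. Let $\nu_t$ be the restriction of $\bar q_t^c$ to $C$, and let $Q_t$ be the transition matrix of $\pi_t^c$ on $C$. Then $\nu_{t+1}=\nu_tQ_t+\xi_t$, where $\xi_t$ is the mass entering $C$. Moreover, $\sum_t\|\xi_t\|_1\le1$ and $\sum_t\|Q_{t+1}-Q_t\|\le P_T$. Unrolling $N$ steps gives

$$\sum_t\|\nu_{t+N}-\nu_t\|_1\le\sum_t\|\nu_t(Q_t^N-\mathrm{Id})\|_1+N^2P_T+N.\tag{8}$$

**A local potential.** Let $\mathcal Q$ be the compact set of transition matrices of stationary policies on $C$. Each has one recurrent class. Otherwise its two disjoint closed sets would also be closed for any deterministic policy in its support.

Fix $Q_*\in\mathcal Q$. By the Perron–Frobenius theorem, its eigenvalues of modulus one are simple and are $N$-th roots of unity. In a small ball around $Q_*$ they continue to simple eigenvalues $\lambda_1(Q),\dots,\lambda_d(Q)$, with analytic spectral projections $\Pi_i(Q)$. Put $\Pi_0=\mathrm{Id}-\sum_{i\geq1}\Pi_i$.

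Choose $m$ with $\|Q_*^m\Pi_0(Q_*)\|<1/2$. Shrink the ball so that this inequality persists, and so that (7) applies to each $\lambda_i(Q)^N$ when $Q\in\mathcal Q$. For such $Q$ we then have $|1-\lambda_i^N|=O(1-|\lambda_i|)$. Define

$$V(\nu,Q)=\sum_{i=1}^d\|\nu\Pi_i\|_1+\sum_{r=0}^{m-1}\|\nu Q^r\Pi_0\|_1.$$

After shrinking once more, $V$ is bounded and Lipschitz for $\|\nu\|_1\le1$ and $Q$ in the ball. The projections commute with $Q$, so for $Q\in\mathcal Q$ in the ball,

$$V(\nu,Q)-V(\nu Q,Q)\ge\sum_{i=1}^d(1-|\lambda_i|)\|\nu\Pi_i\|_1+\tfrac12\|\nu\Pi_0\|_1,$$

$$\|\nu(Q^N-\mathrm{Id})\|_1\le\sum_{i=1}^d|1-\lambda_i^N|\,\|\nu\Pi_i\|_1+2\|\nu\Pi_0\|_1.$$

Hence there are constants $c,c'$ such that, whenever $Q_t$ and $Q_{t+1}$ lie in the ball,

$$\|\nu_t(Q_t^N-\mathrm{Id})\|_1\le c\big[V(\nu_t,Q_t)-V(\nu_{t+1},Q_{t+1})\big]+c'\big(\|\xi_t\|_1+\|Q_{t+1}-Q_t\|\big).\tag{9}$$

**Patching.** Cover $\mathcal Q$ by finitely many such balls, and let $\delta>0$ be a Lebesgue number of the cover. Split $[T]$ into $O(1+P_T/\delta)$ intervals, in each of which $Q_t$ stays in one ball. Telescoping (9) in each interval bounds the right side of (8) by $O(1+P_T)$. ∎

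### C.2 Steering in Multichain MDPs

Let a deterministic policy $f$ have two recurrent classes $Y^+$ and $Y^-$ inside a closed class $C$. For a sign $\varsigma$ and $\varepsilon\le1/2$, define the policy $\pi^\varsigma$ as follows:

- on $Y^\varsigma$ it follows $f$;
- on $Y^{-\varsigma}$ it follows $f$ with probability $1-\varepsilon$ and otherwise acts uniformly;
- elsewhere it acts uniformly.

Then $\|\pi^+-\pi^-\|_{1,\infty}\le2\varepsilon$, and $\pi^\varsigma$ never leaves $Y^\varsigma$.

**Lemma 9.** From any state in $C$, the policy $\pi^\varsigma$ is outside $Y^\varsigma$ after $W$ steps with probability at most $\big(1-\varepsilon(p_{\min}/|A|)^n\big)^{\lfloor W/n\rfloor}$.

**Proof.** Take a shortest path in the graph to $Y^\varsigma$. If it meets $Y^{-\varsigma}$, replace the part between its first and last visits by a simple path of $f$ inside $Y^{-\varsigma}$. The resulting path is simple, so it has fewer than $n$ steps.

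The step that leaves $Y^{-\varsigma}$, if there is one, has probability at least $\varepsilon p_{\min}/|A|$. Every other step has probability at least $p_{\min}/|A|$. Apply this bound to each group of $n$ steps. ∎

### C.3 Proof of Theorem 5

**Upper bounds.** The multichain bound follows from Theorem 2 and Lemma 1(a). The unichain bound follows from Theorem 4 and Lemmas 1(a), 4 and 8. The regret is always at most $T$.

**A lower bound for every MDP.** We use the piecewise construction of Zhang et al. (2018). Let $\ell_t(x,a)=\frac12-\frac12\sigma_t\mathbf 1\{a=a_1\}$, with independent uniform signs $\sigma_t$. Every learner has expected loss $T/2$.

Split $[T]$ into $S=\lfloor\gamma/2\rfloor+1$ nearly equal segments. The comparator plays $a_1$ on segments with a positive sign sum, and a second action on the others. Its path length is at most $\gamma$, and it gains $\Omega(\sqrt{T/S})$ per segment. Thus

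$$R_T(M,\gamma)=\Omega\big(\sqrt{T(1+\gamma)}\big).\tag{10}$$

**Multichain MDPs.** Let $\alpha>0$ be the probability that the uniform policy ever enters $C$. Choose a constant $c_1$ so that two properties hold for all $W\ge2c_1$:

- Lemma 9 with $\varepsilon=c_1/W$ gives failure probability at most $0.1$;
- the uniform policy is in $C$ at time $W$ with probability at least $0.9\alpha$.

Let $W$ be the least odd integer that is at least $\max\{2c_1,\sqrt{c_1T/\gamma}\}$. If $\gamma=0$ or $W>T/4$, then $\gamma=O(1/T)$ and (10) suffices. Otherwise form $S=\lfloor T/(2W)\rfloor\ge2$ segments of length $2W$.

In the second halves of segments $2,\dots,S$, set $\ell_t(x,a)=\frac12-\frac12\sigma_t\mathbf 1\{x\in Y^+\}$, with independent uniform signs. Set all other losses to $\frac12$. Since $x_t$ is independent of $\sigma_t$, every learner has expected loss $T/2$.

In segment $i$ the comparator plays $\pi^{\varsigma_i}$, where $\varsigma_i$ is that segment's majority sign and $\varsigma_1=+$. It keeps its last policy in any remaining rounds. Its path length is at most $2\varepsilon S\le c_1T/W^2\le\gamma$.

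The comparator acts uniformly outside $C$. In the second half of a segment $i\ge2$, we therefore have $\bar q_t^c(C)\le\alpha$ and $\bar q^c_t(Y^{\varsigma_i})\ge0.8\alpha$. Its flow depends only on the majority signs, so (6) gives

$$\mathbb E[\sigma_t\bar q^c_t(Y^+)]\ge\kappa_W\cdot\tfrac12(0.8\alpha-0.2\alpha).$$

The expected regret is $\Omega(S\sqrt W)=\Omega(T/\sqrt W)$. Since $\gamma\le T$, we have $W=O(\sqrt{T/\gamma})$, and the regret is $\Omega(T^{3/4}\gamma^{1/4})$. Combining this with (10) gives the claim.

**Irreversible MDPs.** By Lemma 5, two comparators of path length at most one join some track $\omega$ with probabilities $\alpha_1>\alpha_2$. Let $z_t(x)$ indicate that $x$ is on $\omega$ at time $t$, and let $W=\lfloor T/3\rfloor$.

Consider two loss sequences. Both have $\ell_t=1-z_t$ for $t\le W$. The first is zero afterwards. The second has $\ell_t=z_t$ for $W<t\le3W$ and is zero afterwards.

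The learner is on $\omega$ at time $W$ with the same probability $\alpha$ under both sequences. Its probability of being on $\omega$ is nondecreasing in time. So its losses are at least $(1-\alpha)W$ and $(1+\alpha)W$, respectively.

The first comparator loses $(1-\alpha_1)W+o(T)$ on the first sequence. The second comparator loses $(1+\alpha_2)W+o(T)$ on the second. The two regrets sum to at least $(\alpha_1-\alpha_2)W-o(T)$, so one of them is $\Omega(T)$. ∎

## Appendix D. Proofs for Section 5 (Bandit Feedback and Unknown Transitions)

Throughout, $T$ is large in terms of $M$. Let $\Lambda=\lceil\log^2T\rceil$ and $\delta=T^{-3/8}\log T$.

### D.1 Estimating the Transitions

Play uniformly for $T_0=\lceil T^{3/4}\rceil$ rounds, and let $\hat P$ be the empirical kernel. In any $n$ consecutive rounds, each state-action pair is visited with conditional probability bounded below by a constant. By Hoeffding's inequality and a union bound over the visit counts, with probability $1-O(1/T)$ each pair is visited $\Omega(T_0)$ times and

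$$\max_{x,a}\|\hat P(\cdot|x,a)-P(\cdot|x,a)\|_1\le\delta.$$

We condition on this event, whose failure adds $O(1)$ to the regret. If a program below is infeasible, the learner acts arbitrarily.

On this event, $\hat P$ has the same support as $P$, and $\hat P\ge P/2$. Since $M$ is aperiodic and communicating, there are constants $m$ and $\beta>0$ such that, under $\hat P$, uniform play for $m$ or more steps gives every pair probability at least $\beta$. By Lemma 1(c), condition (2) can be met under $\hat P$ in $O(1)$ steps, for arbitrary $\mu$ and $q$.

After round $T_0$, run one phase of (4) with a fixed $L$ and modified sets. Let $\mathcal K_k$ consist of those $w\ge0$ for which some $\hat P$-flow $q$ on $B_k$ satisfies $\max_{t\in B_k}\|\Phi_tw-q_t\|_1\le L\delta$. Take such a flow for $w_k$ as the target $q^k$.

These sets are closed and convex. They contain every representation of $q^c$, as one sees by running $\pi^c$ under $\hat P$ from $q^c_{t_k}$. So Lemma 2 applies.

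### D.2 Proof of Theorem 6(a)

Take $L=\Lambda$, and group the blocks into epochs of $E=L\lceil T^{1/4}\rceil$ rounds. At the start of each epoch, replace the learner's computed state law by the point mass at its observed state. Within the epoch, proceed as in Section 3.2 with $\hat P$ in place of $P$.

The weights do not depend on the trajectory after $T_0$. Given the epoch's initial state, its policies are therefore deterministic, and the proof of Theorem 1 bounds their loss under $\hat P$.

Each transition satisfies $\mathrm{KL}(\hat P(\cdot|x,a)\,\|\,P(\cdot|x,a))\le\delta^2/p_{\min}$. By the chain rule and Pinsker's inequality, passing from $\hat P$ to $P$ changes an epoch's expected loss by $O(E^{3/2}\delta)$. Replacing $q^k$ by $\Phi w_k$ in Theorem 1 costs $O(TL\delta)$ in total. By Lemmas 2 and 3, the regret is

$$\tilde O\big(T_0+T/E+T\delta\sqrt E+\|q^c\|_{(L)}\big)=\tilde O\big(T^{3/4}(1+P_T)^{1/4}\big).$$

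The lower bound follows from Theorem 5. ∎

### D.3 Proof of Theorem 6(b)

**Upper bound.** We combine (4) with mini-batching (Arora et al., 2012). Take $L=2\Lambda+\lceil(T/\gamma)^{1/6}\rceil$, so that $L\delta\le1$. In each complete block, draw $t^*$ uniformly from its last $L-\Lambda$ rounds, and play uniformly in rounds $t^*-\Lambda,\dots,t^*$.

At the start of the block, and again at $t^*+1$, plan under $\hat P$ from the observed state. Repeated use of (2) brings the planned law within $1/T$ of the target in $\Lambda$ steps. After that, copy the target's policies. Conditional on $t^*$ and the earlier blocks, the learner's law is within $O(L\delta)$ of $\Phi_tw_k$ in all but $O(\Lambda)$ rounds of the block.

Let $\hat\nu$ be the law under $\hat P$ of the pair at time $t^*$, given $x_{t^*-\Lambda}$. If that pair is $(x,a)$, set

$$\hat\ell=\frac{\ell_{t^*}(x,a)}{\hat\nu(x,a)}\,e_{x,a},\qquad g_{k,j}=\frac{L-\Lambda}{\Lambda}\,\langle\phi_{j,t^*},\hat\ell\rangle.$$

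Since $\hat\nu\ge\beta\ge1/\Lambda$, we have $|g_{k,j}|\le L\chi_{k,j}$. Conditional on $t^*$ and the earlier blocks, the mean of $\hat\ell$ is within $O(\Lambda\delta)$ of $\ell_{t^*}$ in each coordinate. Also, $\|\Phi_tw_k-q^c_t\|_1\le3$ on $B_k$. Hence the expected regret in block $k$ is at most

$$\Lambda\,\mathbb E\langle w_k-u,g_k\rangle+O(\Lambda+L^2\delta).$$

Let $S=1+4\sqrt{T\gamma}$, and note that $SL=\tilde O(T)$. By Lemmas 2 and 3, the total regret is

$$\tilde O\big(T_0+L+T/L+TL\delta+\sqrt{LST}\big)=\tilde O(T^{5/6}\gamma^{1/6}).$$

**Lower bound.** Dekel et al. (2014) construct a random oblivious sequence of losses in $[0,1]$ for two arms and $W$ rounds. Against it, every bandit algorithm that pays unit switching costs has expected regret $\Omega(W^{2/3}/\log W)$.

Take $f$, $Y^\pm$ and $\pi^\pm$ from Appendix C.2, with

$$W=\lceil c_2\sqrt{T/\gamma}\,\log T\rceil,\qquad\varepsilon=\frac{c_2\log T}{2W}.$$

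For a large constant $c_2$, Lemma 9 gives failure probability at most $1/T$. Form $S=\lfloor T/(2W)\rfloor$ segments of length $2W$. In each second half, draw an independent copy $c_t(\pm)$ of the hard sequence. Set $\ell_t(x,f(x))=c_t(\pm)/2$ for $x\in Y^\pm$, and give every other pair loss one. Losses outside the second halves are zero.

In each segment, the comparator plays $\pi^\varsigma$ for the better arm $\varsigma$. Its path length is at most $2\varepsilon S\le\gamma$. Its loss in the segment is at most $\frac12\sum_tc_t(\varsigma)+1$.

An MDP learner yields a two-armed bandit algorithm for each second half, with the earlier rounds simulated internally. This algorithm pulls arm $\pm$ when the learner plays $(x,f(x))$ with $x\in Y^\pm$, and otherwise repeats its previous arm.

The policy $f$ never leaves $Y^\pm$, so each switch can be charged to a separate round in which the learner has loss one. The bandit algorithm's loss plus its number of switches is therefore at most twice the learner's loss, plus $O(1)$.

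Each segment thus contributes $\Omega(W^{2/3}/\log W)-O(1)$ to the expected regret. Since $W\ge c_2\log T\to\infty$, the total is $\tilde\Omega(T/W^{1/3})=\tilde\Omega(T^{5/6}\gamma^{1/6})$. ∎
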